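# The Error Exponent of Classification with Multiple Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with multiple centers gives class $k$ a set of $f_k$ weight vectors and predicts the class that owns the highest score. Yan et al. advocated this rule for imbalanced data, with more centers for the minor classes. However, it is not known how accurate the rule can be, or how many centers each class needs. In this work, we determine its optimal error exponent for two arbitrary Gaussian classes. The smallest error over all rules with $(f_1,f_2)$ centers is $\exp(-\mathcal E+O(1+\sqrt{\mathcal E}))$, where $\mathcal E$ is the value of an explicit convex program. The implied constant depends only on the largest variance ratio between the classes, and not on the dimension or the number of centers. The program combines Chernoff information with reverse water-filling at rate $\log f_k$. It shows that the centers of a class are useful only in directions where that class is more dispersed than its rival, and it gives the number of centers needed to match the Bayes exponent. We extend the result to any fixed number of isotropic classes and derive the optimal class-aware allocation of centers.

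## 1 Introduction

Trained neural networks often map each class of training examples to a single point, a phenomenon known as Neural Collapse (NC) [2]. Class imbalance distorts the arrangement of these points, and the distorted geometries have been described in detail [3, 4]. Much less is known about which geometry and which decision rule give the smallest error on unseen features.

Yan et al. [1] approach this question through the decision rule. Their Generalized Classification Rule (GCR) assigns several directions, called centers, to each class. They show that orthonormal centers, with more of them for the minor classes, improve accuracy on a Gaussian model of hard-to-predict features. Their analysis compares two specific rules, and they leave a better allocation of centers to future work.

Behind this lies a basic statistical question: *what is the smallest error attainable with $f_k$ centers for class $k$?* For two Gaussian classes, the extreme cases are classical. Anderson and Bahadur [5] solved the case of one center per class. With unlimited centers one can approximate the Bayes rule, whose exponent is the Chernoff information [6]. Between these extremes, the closest results we know concern the approximation of a single convex set by a polytope in Gaussian measure, and they determine $\log f_k$ at best up to a constant factor [8].

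In this paper, we determine the exponent throughout this range. Specifically,

1. For any two Gaussian classes, any class weights and any numbers of centers, we find the optimal error exponent with its sharp leading constant (Theorem 3.3). The result is non-asymptotic and dimension-free. The exponent is attained by a random version of the multi-center frame of [1].

2. We identify which class benefits from centers. If the minor class is more dispersed in every direction, then one center for the major class gives the same exponent as infinitely many (Corollary 3.5). We also find the exact rates at which GCR reaches the Bayes exponent (Corollary 3.7).

3. For mixtures of isotropic Gaussians with many classes, we show that the worst pair of components determines the exponent (Theorem 3.8). This gives a class-aware strategy that is optimal to first order in $\log f_k$ (Corollary 3.9).

## 2 Preliminaries

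### 2.1 The Generalized Classification Rule

Let $z\in\mathbb R^d$ be a test feature. A **GCR** with budget $(f_1,\dots,f_K)$ is a rule

$$\hat y(z)=\operatorname*{argmax}_{k\in[K]}\ \max_{j\in[f_k]}\big(\langle \mathbf w_j^{(k)},z\rangle+b_j^{(k)}\big). \tag{1}$$

The centers $\mathbf w_j^{(k)}$ and the biases are arbitrary, and ties are broken by a fixed order of the centers. The region $\{\hat y=k\}$ is therefore a disjoint union of at most $f_k$ convex sets.

Our lower bounds on the error cover the bias-free rules of [1]. Our constructions use biases, which amounts to appending a constant coordinate to $z$.

If class $k$ has law $P_k$ and weight $\pi_k\in(0,1]$, define

$$\operatorname{Err}(f_1,\dots,f_K)=\inf_{\hat y}\sum_k\pi_kP_k\{\hat y\ne k\}. \tag{2}$$

The weights need not sum to one. Equal weights give the balanced error.

For two classes, $k'$ denotes the class other than $k$. We write $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$, $\log_+=\max\{\log,0\}$ and $\varphi(x)=x-1-\log x$. Class covariances are positive definite.

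### 2.2 One Center and Unlimited Centers

Let $P_k=\mathcal N(\mu_k,\Sigma_k)$ for $k=1,2$. The best linear rule [5] has error exponent

$$\min_{m\in\mathbb R^d}\max_k\Big\{\log\tfrac1{\pi_k}+\tfrac12\|m-\mu_k\|_{\Sigma_k}^2\Big\}. \tag{3}$$

The Bayes rule [6, 7] has exponent

$$\mathcal E_\infty=\min_T\max_k\Big\{\log\tfrac1{\pi_k}+\mathrm{KL}(T\|P_k)\Big\}, \tag{4}$$

where $T$ ranges over nondegenerate Gaussians. The gap can be as large as a multiple of $d$. With equal means, (3) is the exponent of a constant guess, whereas (4) uses the difference between the covariances.

## 3 Main Results

We first show why a dispersed class needs many centers. We then define the divergence that measures what these centers can detect, and state the main theorems. All proofs are in Appendices B and C.

### 3.1 Hard-To-Predict Features Revisited: A Toy Example

In [1], a hard-to-predict feature has the same law $\mathcal N(\overline w,sI_d)$ in every class. It carries no information about its label, so the gain of GCR comes from guessing the minor classes more often. The motivation for that model is that minor classes are less concentrated. Once this difference is placed in the covariances, multiple centers become necessary.

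**Proposition 3.1.** *Let $\nu$ be any probability distribution on $\mathbb R^d$, and let $P_k=\nu*\mathcal N(0,\Sigma_k)$ with $\Sigma_1\preceq\Sigma_2\preceq\rho\Sigma_1$. Every GCR with $f_2$ centers for class 2 satisfies*

$$P_1\{\hat y=2\}\ \ge\ f_2^{\,1-\rho}\,P_2\{\hat y=2\}^{\rho}, \tag{5}$$

*however many centers the other classes have.*

Thus a variance ratio of at most $\rho$ contributes at most $(\rho-1)\log f_2$ to the exponent, even when it is present in arbitrarily many directions. We will show that this inequality, combined with a change of measure, accounts for the whole gap between GCR and the Bayes rule.

### 3.2 Divergence under a Budget of Centers

**Definition 3.2.** For $\rho\ge1$ and $\lambda>0$, let

$$\psi_\rho(\lambda)=\varphi(\min\{\lambda,1\})+\rho\,\varphi(\max\{\lambda/\rho,1\}).$$

Let $T=\mathcal N(m,\Gamma)$ and $P=\mathcal N(\mu,\Sigma)$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma^{-1}\Gamma$. The **divergence at rate** $R\ge0$ is

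$$D_R(T\|P)=\frac12\|m-\mu\|_\Sigma^2+\min_{\rho\ge1}\Big\{(\rho-1)R+\frac12\sum_{i=1}^d\psi_\rho(\lambda_i)\Big\}. \tag{6}$$

The **multi-center exponent** of two Gaussian classes is

$$\mathcal E(R_1,R_2)=\min_T\max_{k\in\{1,2\}}\Big\{\log\tfrac1{\pi_k}+D_{R_{k'}}(T\|P_k)\Big\}, \tag{7}$$

where $T$ ranges over nondegenerate Gaussians.

Taking $\rho=1$ in (6) gives $\mathrm{KL}(T\|P)$, so $D_R\le\mathrm{KL}$. The minimum is attained at the smallest $\rho\ge1$ with

$$\frac12\sum_i\log_+(\lambda_i/\rho)\le R. \tag{8}$$

This is the reverse water-filling level of Gaussian rate-distortion theory [9], stopped at 1. Eigenvalues between 1 and the water level contribute nothing to the divergence.

### 3.3 The Error Exponent of Multiple Centers

**Theorem 3.3.** *For every $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. Let $d\ge1$, and let $P_k=\mathcal N(\mu_k,\Sigma_k)$ on $\mathbb R^d$ satisfy $\kappa^{-1}\Sigma_1\preceq\Sigma_2\preceq\kappa\Sigma_1$. For any weights and any integers $f_1,f_2\ge1$, put $\mathcal E=\mathcal E(\log f_1,\log f_2)$. Then*

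$$\mathcal E-C_\kappa\log(2+\mathcal E)\ \le\ \log\frac1{\operatorname{Err}(f_1,f_2)}\ \le\ \mathcal E+C_\kappa\big(1+\sqrt{\mathcal E}\big). \tag{9}$$

At $f_1=f_2=1$, the exponent is (3). For large $f_1$ and $f_2$, it is (4). Along any sequence of problems with bounded $\kappa$, the error tends to zero if and only if $\mathcal E\to\infty$, and in that case $\operatorname{Err}=e^{-(1+o(1))\mathcal E}$.

**Remark 3.4 (An optimal frame).** Take coordinates in which both covariances are diagonal and the optimal $T$ has mean zero. The rule in our proof has one bias per class and centers

$$\mathbf w_j^{(k)}=\mathbf w_k+c_k\,\Sigma_{k'}^{-1/2}\mathbf v_j^{(k)},\qquad \|\mathbf v_j^{(k)}\|=1.$$

This has the form $\mathbf w_k\sin\theta+\mathbf v_j^{(k)}\cos\theta$ of [1], with a class-dependent scale and metric. The vectors $\mathbf v_j^{(k)}$ are random and need not be orthogonal. They are supported on coordinates where class $k$ has the larger variance, with weights given by water-filling.

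The following corollaries use the setting of Theorem 3.3.

**Corollary 3.5 (Which class needs centers).** *If $\Sigma_1\preceq\Sigma_2$, then $\mathcal E(R_1,R_2)=\mathcal E(0,R_2)$ for all $R_1$.*

**Corollary 3.6 (High dimension).** *Let $\Lambda_k=\max\{1,\lambda_{\max}(\Sigma_{k'}^{-1}\Sigma_k)\}$ and*

$$\overline{\mathcal E}=\min_m\max_k\Big\{\log\tfrac1{\pi_k}+\tfrac12\|m-\mu_k\|_{\Sigma_k}^2+(\Lambda_{k'}-1)R_{k'}\Big\}. \tag{10}$$

*Then $\mathcal E=\mathcal E(R_1,R_2)\le\overline{\mathcal E}$. If each $\Lambda_k$ that exceeds 1 has multiplicity at least $n$, then also $\mathcal E\ge\overline{\mathcal E}-C_\kappa(R_1+R_2)\sqrt{\mathcal E/n}$.*

Compare (10) with (3). In this regime, giving $f_k$ centers to class $k$ has the same effect on the exponent as dividing its rival's weight by $f_k^{\Lambda_k-1}$ and using a linear rule.

**Corollary 3.7 (Matching the Bayes exponent).** *Let $\pi_1=\pi_2$ and $P_1\ne P_2$, and let $\Gamma^*$ be the covariance of the minimizer in (4). Then $\mathcal E(R_1,R_2)=\mathcal E_\infty$ if and only if*

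$$R_k\ \ge\ R_k^*:=\frac12\sum_i\log_+\lambda_i\big(\Sigma_{k'}^{-1}\Gamma^*\big)\quad\text{for }k=1,2.$$

### 3.4 Many Classes

Now let the features form a mixture of $M$ Gaussian components. Component $i$ has law $P_i=\mathcal N(\mu_i,\Sigma_i)$, weight $\pi_i$ and label $y_i\in[K]$, and at least two labels occur. The error of a rule is $\sum_i\pi_iP_i\{\hat y\ne y_i\}$. A class may thus have both an easy component and a hard-to-predict component.

Let $\mathcal E_{ij}$ be the exponent (7) of components $i$ and $j$ at rates $\log f_{y_i}$ and $\log f_{y_j}$. Set $\mathcal E_\star=\min_{y_i\ne y_j}\mathcal E_{ij}$.

**Theorem 3.8.** *Suppose $\Sigma_i\preceq\kappa\Sigma_j$ for all $i,j$. There is a constant $C=C(M,\kappa)$ such that*

$$\operatorname{Err}(f_1,\dots,f_K)\ge\exp\big(-\mathcal E_\star-C(1+\sqrt{\mathcal E_\star})\big).$$

*If moreover $\Sigma_i=s_iI_d$ for all $i$, then with $B=\lceil(2+\mathcal E_\star)^C\rceil$,*

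$$\operatorname{Err}(Bf_1,\dots,Bf_K)\le B\,e^{-\mathcal E_\star}.$$

By a linear change of coordinates, the second bound also holds for proportional covariances $s_i\Sigma$.

### 3.5 The Optimal Class-Aware Strategy

For an isotropic pair, Corollary 3.5 shows that only the budget of the more dispersed component enters $\mathcal E_{ij}$. The requirements on different classes therefore decouple. To reach $\mathcal E_\star\ge\log(1/\epsilon)$, assuming that every pairwise Bayes exponent is at least this large, one proceeds as follows.

**Step 1:** For each pair with $y_i\ne y_j$ and $s_i<s_j$, find the least rate of component $j$ at which $\mathcal E_{ij}\ge\log(1/\epsilon)$.

**Step 2:** Give each class the largest rate required by any of its components.

For hard-to-predict features, this has a closed form.

**Corollary 3.9.** *Fix the weights and $s_1<\dots<s_K$, and let $P_k=\mathcal N(\overline w,s_kI_d)$. Put*

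$$\gamma_1=0,\qquad \gamma_k=\frac{s_{k-1}}{s_k-s_{k-1}}\quad(k\ge2).$$

*As $\epsilon\to0$, every GCR with error at most $\epsilon$ has $f_k\ge\epsilon^{-\gamma_k+o(1)}$ for all $k$. If $d/\log(1/\epsilon)\to\infty$, then $f_k=\epsilon^{-\gamma_k-o(1)}$ centers suffice.*

The relevant quantity is the relative variance gap to the preceding class. Suppose, for illustration, that $s_k\propto n_k^{-a}$ with $a>0$, where $n_k$ is the class size. Then $n_k\propto1/k$ gives $\gamma_k\sim k/a$, so the budget grows along the tail. Geometrically decaying class sizes give the same $\gamma_k$ for all $k\ge2$.

## 4 Examples

The following examples are computed from the results above. We report no experiments.

### 4.1 A Uniformly More Dispersed Minor Class

Take equal means, equal weights and $\Sigma_2=\lambda\Sigma_1$ with fixed $\lambda>1$. If $f_2\to\infty$ and $d/\log f_2\to\infty$, Corollary 3.6 gives

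$$\operatorname{Err}(f_1,f_2)=f_2^{-(\lambda-1)+o(1)}\quad\text{for every }f_1.$$

Table 1 lists the finite bounds from (5).

*Table 1: Lower bounds on $f_2$ for 90% accuracy on both classes, valid in every dimension.*

| $\lambda$ | 2 | 1.5 | 1.25 | 1.1 |
|---|---|---|---|---|
| $f_2\ge$ | 9 | 73 | 5905 | $3.1\times10^9$ |

Here $\Gamma^*=\frac{\lambda\log\lambda}{\lambda-1}\Sigma_1$. By Corollary 3.7, the Bayes exponent is reached exactly when $f_2\ge\big(\frac{\lambda\log\lambda}{\lambda-1}\big)^{d/2}$.

### 4.2 Crossing Covariances

Take equal means and equal weights. Let class 1 have $\Lambda_1>1$ times the variance of class 2 on half of the coordinates. On the other half, let class 2 have $\Lambda_2>1$ times the variance of class 1. If $f_1f_2\to\infty$ and $d/\log(f_1f_2)\to\infty$, then

$$\log\frac1{\operatorname{Err}(f_1,f_2)}\sim\max\{(\Lambda_1-1)\log f_1,\ (\Lambda_2-1)\log f_2\}.$$

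The benefits of the two budgets do not add. Either class, including the major one, can be the class whose centers matter.

## 5 Conclusion

We determined the best error exponent of classification with multiple centers, for two general Gaussian classes and for isotropic Gaussian mixtures. The centers of a class act as a codebook of rate $\log f_k$ for its excess variance. This gives a precise form to the proposal that minor classes should receive more directions. The proposal is optimal when the minor class is the more dispersed one, and water-filling specifies how many directions are needed and where they should point.

# APPENDIX

## A Related Work

### A.1 Geometry and Accuracy

Rules of the form (1) predate NC, for example in multi-prototype support vector machines [14]. The question of allocating centers under imbalance, the hard-to-predict model and the multi-center frame are taken from [1]. High-dimensional Gaussian classification has been analyzed for linear rules [15], and for quadratic rules and neural networks [16]. For equally likely classes with a common isotropic covariance and means of equal norm, the regular simplex is the optimal arrangement of the means [17]. We take the class distributions as given and optimize the rule.

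### A.2 Polytopes and Information Theory

**Polytope approximation.** De, Nadimpalli and Servedio [8] show that $2^{\Theta(\sqrt d)}$ halfspaces are necessary and sufficient to approximate the ball of Gaussian measure $1/2$ to small constant error. Their lower bound uses an $O(\log f)$ estimate for the convex influence of a polytope with $f$ facets, which is close in spirit to Lemma B.1. Their upper bound builds on Nazarov's random polytopes [11]. See [18, 19] for recent developments. In our problem neither decision region need be convex, and the error may be exponentially small.

**Testing and coding.** The change of measure through an intermediate law $T$ is classical [6, 7]. So are random codebooks [10] and reverse water-filling [9]. Rate constraints also occur in distributed testing [20], where the encoder sees only part of the data. Here the rule sees all of $z$, and the rate enters through the convexity of its cells.

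## B Three Lemmas on Gaussian Measures

Throughout, $g$ is a standard Gaussian vector and $\overline\Phi$ is the standard normal upper tail. We use the following standard facts.

- **(F1)** Conditioned on a convex set of positive measure, $g$ has covariance at most $I$ [12].
- **(F2)** An $L$-Lipschitz function of $g$ has variance at most $L^2$. Each of its tails at distance $x$ from the mean is at most $e^{-x^2/(2L^2)}$ [13].
- **(F3)** For $u\ge0$, $\ \frac{e^{-u^2/2}}{\sqrt{2\pi}(1+u)}\le\overline\Phi(u)\le\frac{e^{-u^2/2}}{1+u}$.
- **(F4)** The bound $e^{-n\varphi(\lambda)/2}$ holds for $\mathbb P\{\chi_n^2\ge n\lambda\}$ when $\lambda\ge1$, and for $\mathbb P\{\chi_n^2\le n\lambda\}$ when $\lambda\le1$.
- **(F5)** $\varphi(x)\ge(x-1)^2/(2\max\{1,x\})$.

**Lemma B.1.** *Let $S$ be a disjoint union of at most $f$ convex sets. If $P=\mathcal N(\mu,\Sigma)$ and $Q=\mathcal N(\mu,\Gamma)$ with $\Sigma\preceq\Gamma\preceq\rho\Sigma$, then $P(S)\ge f^{1-\rho}Q(S)^\rho$.*

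*Proof.* We may assume $\mu=0$, $\Sigma=I$ and $\Gamma=e^H$ with $0\preceq H\preceq(\log\rho)I$. Let $U$ be a convex set of positive measure. Put $p(t)=\mathbb P\{e^{tH/2}g\in U\}$, and let $\bar g$ and $V$ be the conditional mean and covariance of $g$ on this event. Differentiating the Gaussian density and using (F1),

$$(\log p)'(t)=\tfrac12\big(\bar g^\top H\bar g+\operatorname{tr}H(V-I)\big)\le\tfrac12(\log\rho)\|\bar g\|^2.$$

Jensen's inequality gives $p(t)e^{\|\bar g\|^2}\le\mathbb Ee^{\langle\bar g,g\rangle}=e^{\|\bar g\|^2/2}$, so $\frac12\|\bar g\|^2\le-\log p(t)$. Hence $\rho^t\log p(t)$ is nonincreasing, and $P(U)\ge Q(U)^\rho$. Sum over the convex pieces of $S$ and use the convexity of $x\mapsto x^\rho$. □

**Proof of Proposition 3.1.** Apply Lemma B.1 for each value $\mu$ of the variable with law $\nu$. Then average over $\mu$, using the convexity of $x\mapsto x^\rho$. □

**Lemma B.2.** *Let $T$ and $P$ be as in Definition 3.2, with all $\lambda_i\le\kappa$, where $\kappa\ge1$. Let $S$ be a disjoint union of at most $f$ convex sets with $T(S)\ge1/2$, and put $D=D_{\log f}(T\|P)$. Then*

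$$P(S)\ge\exp\big(-D-C_\kappa(1+\sqrt D)\big).$$

*Proof.* Take coordinates with $T=\mathcal N(0,\operatorname{diag}(\lambda_i))$ and $P=\mathcal N(\mu,I)$. Let $\rho\in[1,\kappa]$ attain the minimum in (6). Write $z=(x,\xi)$, where $x$ collects the coordinates with $\lambda_i\ge1$, and denote marginals by superscripts.

On the $x$-space, let $P^0=\mathcal N(0,I)$ and $Q=\mathcal N(0,\operatorname{diag}(\min\{\lambda_i,\rho\}))$. Define

$$\ell_1(x)=\log\frac{dP^0}{dP^x},\qquad \ell_2(\xi)=\log\frac{dT^\xi}{dP^\xi},\qquad \ell_3(x)=\log\frac{dT^x}{dQ},$$

and put $L_a=\mathbb E_T\ell_a\ge0$. Direct computation gives

$$D=(\rho-1)\log f+L_1+L_2+\rho L_3.$$

Under $\mathcal N(0,\lambda)$, the log-likelihood ratio of that law to $\mathcal N(u,1)$ has mean $\frac12(\varphi(\lambda)+u^2)$ and variance $\frac12(\lambda-1)^2+\lambda u^2$. By (F5), $\operatorname{Var}_T\ell_a\le2\kappa L_a$ for $a=2,3$. The same bound holds for the affine function $\ell_1$.

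Put $\Delta=\sqrt{24\kappa D}$ and

$$S'=S\cap\{\ell_1\le L_1+\Delta\},\qquad S''=S'\cap\{\ell_2\le L_2+\Delta,\ \ell_3\le L_3+\Delta\}.$$

Chebyshev's inequality gives $T(S'')\ge\frac12-\frac3{12}=\frac14$. Since $\ell_1$ is affine, every section $S'_\xi$ is a disjoint union of at most $f$ convex sets. Lemma B.1 therefore gives

$$P^x(S_\xi)\ge e^{-L_1-\Delta}P^0(S'_\xi)\ge e^{-L_1-\Delta}f^{1-\rho}Q(S'_\xi)^\rho\ge e^{-L_1-\Delta-\rho(L_3+\Delta)}f^{1-\rho}\,T^x(S''_\xi)^\rho.$$

Integrate against $P^\xi$. Wherever $S''_\xi$ is nonempty, $dP^\xi/dT^\xi\ge e^{-L_2-\Delta}$. By Jensen's inequality,

$$P(S)\ge e^{-D-(2+\rho)\Delta}\,T(S'')^\rho\ge 4^{-\kappa}e^{-D-(2+\kappa)\Delta}.\qquad□$$

The third lemma is the main step in the construction. It gives a single distribution of directions whose covering bound holds at every point $x$, including the atypical points that cause errors.

**Lemma B.3.** *Let $A\ne0$ be diagonal with entries in $[0,1)$, and put $r=-\frac12\log\det(I-A)$. Let $c\sim\mathcal N(0,V)$ with $V=A(I-A)^{-1}$, and let $\mathbf v=c/\|c\|$. For every $x\in\mathbb R^d$,*

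$$\mathbb P\big\{\langle\mathbf v,x\rangle\ge\sqrt{x^\top Ax}\big\}\ \ge\ \frac{e^{-r}}{\sqrt{2\pi}\,(1+\sqrt{2r})}.$$

*Proof.* If $x^\top Ax=0$, then $\langle\mathbf v,x\rangle=0$ almost surely. Otherwise, scale $x$ so that $x^\top Ax=1$. Write $c=V^{1/2}g$ and $u=V^{1/2}x$. By the symmetry of $c$, the probability in question equals

$$\tfrac12\,\mathbb P\{g^\top(V-uu^\top)g\le0\}.$$

Since $V(I+V)^{-1}=A$, we have $u^\top(I+V)^{-1}u=1$. It follows that $(I+V)^{-1}u$ is an eigenvector of $V-uu^\top$ with eigenvalue $-1$. Also $V-uu^\top\preceq V$, so its ordered eigenvalues are at most those of $V$.

Thus $g^\top(V-uu^\top)g$ is stochastically at most $\|c\|^2-g_0^2$, where $g_0$ is a standard normal variable independent of $c$. The probability in question is therefore at least $\mathbb E\,\overline\Phi(\|c\|)$.

Multiplying the law of $c$ by $e^{-\|c\|^2/2}$ gives $e^{-r}\mathcal N(0,A)$. By (F3) and Jensen's inequality,

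$$\mathbb E\,\overline\Phi(\|c\|)\ge\frac{e^{-r}}{\sqrt{2\pi}}\,\mathbb E\frac1{1+\|A^{1/2}g\|}\ge\frac{e^{-r}}{\sqrt{2\pi}\,(1+\sqrt{\operatorname{tr}A})}.$$

Finally, $\operatorname{tr}A\le2r$. □

## C Proof of the Theorems and Their Corollaries

### C.1 The Convex Program

Both $\operatorname{Err}$ and $\mathcal E$ are invariant under invertible affine maps. We may therefore assume $\Sigma_k=\operatorname{diag}(s_{k1},\dots,s_{kd})$.

The function $\psi_\rho(\lambda)$ is jointly convex and continuously differentiable, because its second term is the perspective of a convex $C^1$ function. Its derivatives are

$$\partial_\lambda\psi_\rho(\lambda)=(1-\rho/\lambda)_+-(1/\lambda-1)_+,\qquad \partial_\rho\psi_\rho(\lambda)=-\log_+(\lambda/\rho). \tag{11}$$

For a convex function $\psi$ and a positive definite matrix $X$, Jensen's inequality gives $\operatorname{tr}\psi(X)\ge\sum_i\psi(X_{ii})$. Hence we may restrict (7) to $T=\mathcal N(m,\operatorname{diag}(t_i))$. Then $\mathcal E$ is the minimum of $\max\{G_1,G_2\}$ over $(m,t,\rho_1,\rho_2)$, where

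$$G_k=\log\frac1{\pi_k}+\frac12\|m-\mu_k\|_{\Sigma_k}^2+(\rho_{k'}-1)R_{k'}+\frac12\sum_i\psi_{\rho_{k'}}(t_i/s_{ki}). \tag{12}$$

Each $G_k$ is convex, and each of its terms is nonnegative.

Projecting $t_i$ onto the interval between $s_{1i}$ and $s_{2i}$ increases neither $G_k$. After this projection, $G_{k'}$ is minimized over $\rho_k\in[1,\infty)$ at some $\rho_k\le\kappa$. Since each $G_k$ is coercive in $m$, there is a global minimizer such that

- each $t_i$ lies between $s_{1i}$ and $s_{2i}$, and
- each $\rho_k\in[1,\kappa]$ minimizes $G_{k'}$ over $[1,\infty)$ for the given $(m,t)$.

We call it a *normalized optimum*.

**Lemma C.1.** *Let $b\ge0$ and $r_k\ge0$, and suppose $0\le R_k-r_k\le b+\log(1+\sqrt{2r_k})$ for $k=1,2$. Put $\widetilde{\mathcal E}=\mathcal E(r_1,r_2)$. Then*

$$\widetilde{\mathcal E}\le\mathcal E(R_1,R_2)\le\widetilde{\mathcal E}+\kappa\big(b+1+\log(1+\widetilde{\mathcal E})\big).$$

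*Proof.* The first inequality holds because (12) increases with the rates. For the second, evaluate (12) at a normalized optimum for $(r_1,r_2)$. This gives

$$\mathcal E(R_1,R_2)\le\widetilde{\mathcal E}+\max_k(\rho_k-1)\big(b+1+\log(1+r_k)\big).$$

If $r_k\le\widetilde{\mathcal E}$, use $\rho_k\le\kappa$. Otherwise $\rho_k-1\le\widetilde{\mathcal E}/r_k<1$, and concavity gives $(\rho_k-1)\log(1+r_k)\le\log(1+\widetilde{\mathcal E})$. □

### C.2 Proof of Theorem 3.3

**Lower bound on the error.** Let $T$ come from a normalized optimum, and take any GCR. For some $k$, the region $S=\{\hat y=k'\}$ has $T(S)\ge1/2$. It is a disjoint union of at most $f_{k'}$ convex sets. Lemma B.2 gives

$$\pi_kP_k(S)\ge\exp\big(-\mathcal E-C_\kappa(1+\sqrt{\mathcal E})\big).$$

**Upper bound on the error.** We proceed in four steps.

*Step 1: Reducing the rates.* Put $N(r)=4(1+\mathcal E)(1+\sqrt{2r})e^r$. Let $r_k$ solve $N(r_k)=f_k$ if $f_k\ge N(0)$, and let $r_k=0$ otherwise. By Lemma C.1 with $b=\log(4+4\mathcal E)$,

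$$\mathcal E-C_\kappa\log(2+\mathcal E)\le\widetilde{\mathcal E}:=\mathcal E(r_1,r_2)\le\mathcal E.$$

It therefore suffices to find a rule with error at most $C_\kappa(1+\mathcal E)^{3/2}e^{-\widetilde{\mathcal E}}$.

*Step 2: Optimality conditions.* Take a normalized optimum for $(r_1,r_2)$, and translate so that $m=0$. There are $a_1,a_2\ge0$ with $a_1+a_2=1$ such that $\sum_ka_k\nabla_{(m,t)}G_k=0$, and $G_k=\widetilde{\mathcal E}$ whenever $a_k>0$.

Suppose some $a_k=1$. Then the point satisfies the first-order conditions for minimizing the convex function $G_k$ in all of its variables, so $\widetilde{\mathcal E}=\min G_k=\log(1/\pi_k)$. The constant rule $\hat y=k'$ has error $e^{-\widetilde{\mathcal E}}$. We may thus assume $a_1,a_2>0$.

Let $I_2=\{i:s_{2i}>s_{1i}\}$, and let $I_1$ be its complement. For $i\in I_k$, put $\alpha_i=(1-\rho_ks_{k'i}/t_i)_+$. By (11), stationarity in $m$ and $t$ reads

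$$a_1\Sigma_1^{-1}\mu_1+a_2\Sigma_2^{-1}\mu_2=0,\qquad \frac{a_{k'}\alpha_i}{s_{k'i}}=a_k\Big(\frac1{t_i}-\frac1{s_{ki}}\Big)\quad(i\in I_k). \tag{13}$$

Define

$$q_k(z)=\Big(\sum_{i\in I_k}\frac{\alpha_iz_i^2}{s_{k'i}}\Big)^{1/2},\qquad \tau_k^2=\mathbb E_T\,q_k^2=\sum_{i\in I_k}\Big(\frac{t_i}{s_{k'i}}-\rho_k\Big)_+,\qquad \hat r_k=-\frac12\sum_{i\in I_k}\log(1-\alpha_i).$$

Optimality of $\rho_k$ gives $\hat r_k\le r_k$, with equality if $\rho_k>1$. Also $\tau_k^2\ge2\hat r_k$, since $\lambda-\rho\ge\log(\lambda/\rho)$ for $\lambda\ge\rho\ge1$. Substituting into (12), for both values of $k$,

$$\widetilde{\mathcal E}=\log\frac1{\pi_k}+\frac12\|\mu_k\|_{\Sigma_k}^2+\frac{\tau_{k'}^2}2-\hat r_{k'}+J_k,\qquad J_k:=\frac12\sum_{i\in I_k}\varphi(t_i/s_{ki}). \tag{14}$$

*Step 3: The rule.* If $\hat r_k>0$, draw

$$\hat f_k=\big\lceil\sqrt{2\pi}\,(1+\mathcal E)(1+\sqrt{2\hat r_k})\,e^{\hat r_k}\big\rceil\le N(\hat r_k)\le f_k$$

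independent vectors $\mathbf v_j^{(k)}$ as in Lemma B.3, with $A=\operatorname{diag}(\alpha_i\mathbf 1_{i\in I_k})$. If $\hat r_k=0$, then $q_k=0$ and $\tau_k=0$, and we take $\hat f_k=1$ and $\mathbf v_1^{(k)}=0$.

Put $H_k(z)=\max_j\langle\mathbf v_j^{(k)},\Sigma_{k'}^{-1/2}z\rangle$. For every fixed $z$, Lemma B.3 gives

$$\mathbb P\{H_k(z)<q_k(z)\}\le e^{-\mathcal E}. \tag{15}$$

Give class $k$ the score

$$h_k(z)=\frac{a_k}2\langle\Sigma_k^{-1}\mu_k,z\rangle+a_{k'}\tau_k\big(H_k(z)-\tau_k\big).$$

This is a maximum of $\hat f_k\le f_k$ affine functions, so the scores define a GCR within the budget.

*Step 4: Its error.* We treat class 1, since class 2 is symmetric. Let $u=\Sigma_1^{-1/2}\mu_1$ and $\zeta=\Sigma_1^{-1/2}z$, so that $\zeta\sim\mathcal N(u,I)$ under $P_1$. Put $\beta=a_2/a_1$. By (13), the event $h_2\ge h_1$ is

$$-\langle u,\zeta\rangle+\tau_2(H_2-\tau_2)-\beta\tau_1(H_1-\tau_1)\ge0.$$

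Outside the event in (15) for $k=1$, this implies that for some $j\in[\hat f_2]$,

$$Z_j:=\langle\tau_2\mathbf v_j^{(2)}-u,\zeta\rangle-\tau_2^2-Y\ge0,\qquad Y:=\beta\tau_1\big(q_1(z)-\tau_1\big).$$

Fix $\mathbf v_j^{(2)}$, and let $\mathbb E_j$ denote expectation under $\zeta\sim\mathcal N(\tau_2\mathbf v_j^{(2)},I)$. Changing the mean gives the identity

$$P_1\{Z_j\ge0\}=e^{-\|u\|^2/2-\tau_2^2/2}\ \mathbb E_j\big[e^{-Y}e^{-Z_j}\mathbf 1_{Z_j\ge0}\big]. \tag{16}$$

The variable $Y$ depends only on the coordinates in $I_1$. Given those coordinates, $Z_j$ is Gaussian with some standard deviation $\sigma\ge\tau_2-\|u\|$. Hence

$$\mathbb E_j\big[e^{-Z_j}\mathbf 1_{Z_j\ge0}\mid\zeta_{I_1}\big]\le\min\{1,\sigma^{-1}\}\le\frac2{1+\sigma}\le\frac{2(1+\|u\|)}{1+\tau_2}. \tag{17}$$

Since $\mathbf v_j^{(2)}$ is supported on $I_2$, the law of $z_{I_1}$ under $\mathbb E_j$ is $\mathcal N(0,\operatorname{diag}(s_{1i}))$. By (13), its density with respect to the $I_1$-marginal of $T$ is $\exp\big(\frac\beta2(q_1^2-\tau_1^2)-J_1\big)$. Therefore

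$$\mathbb E_je^{-Y}=e^{-J_1}\,\mathbb E_T\exp\Big(\frac\beta2(q_1-\tau_1)^2\Big)\le C_\kappa e^{-J_1}. \tag{18}$$

To justify the last inequality, note that under $T$ the variable $W=\sqrt\beta\,q_1$ has the law of

$$\Big(\sum_{i\in I_1}(1-t_i/s_{1i})\,g_i^2\Big)^{1/2}.$$

This is a Lipschitz function of $g$ with constant at most $\sqrt{1-1/\kappa}<1$. By (F2), its root mean square $\sqrt\beta\,\tau_1$ is within 1 of its mean. The tail bound in (F2) then gives $\mathbb E\exp\big(\frac12(|W-\mathbb EW|+1)^2\big)\le C_\kappa$. In particular, the constant in (18) does not depend on $\beta$.

Combining (14)–(18) with a union bound over $j$, and averaging over the random centers,

$$\mathbb E\big[\pi_1P_1\{h_2\ge h_1\}\big]\le e^{-\mathcal E}+C_\kappa\,\hat f_2\,e^{-\hat r_2}\,\frac{1+\|u\|}{1+\tau_2}\,e^{-\widetilde{\mathcal E}}.$$

We have $\hat f_2\le N(\hat r_2)$, $\tau_2\ge\sqrt{2\hat r_2}$ and $\|u\|^2\le2\mathcal E$. The right side is therefore at most $C_\kappa(1+\mathcal E)^{3/2}e^{-\widetilde{\mathcal E}}$. Adding the bound for class 2, some realization of the centers has the error required in Step 1. □

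### C.3 Proof of Theorem 3.8

Here $C$ denotes constants that depend only on $M$ and $\kappa$.

**Lower bound on the error.** Take a pair $i,j$ that attains $\mathcal E_\star$. From any GCR, delete the centers of all classes other than $y_i$ and $y_j$. This cannot increase the error on components $i$ and $j$. Apply Theorem 3.3 to the remaining rule.

**Upper bound on the error.** Rescale so that $1\le s_i\le\kappa$. Let $r_i\ge0$ solve $(1+\sqrt{2r_i})e^{r_i}=f_{y_i}$. Let $\widetilde{\mathcal E}$ be the least exponent, at these rates, of a pair with different labels. By Lemma C.1,

$$\mathcal E_0:=\widetilde{\mathcal E}-M\kappa\ge\mathcal E_\star-C\log(2+\mathcal E_\star).$$

Write $z=(x,\xi)$, where $x$ lies in a subspace of dimension $p=\min\{M,d\}$ that contains all the means, and $\xi\in\mathbb R^n$ with $n=d-p$. Under each component, $x$ and $\xi$ are independent. We quantize $x$ and then apply an ordered list of tests to $\xi$.

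*Step 1: Quantizing $x$.* Put $L=\sqrt M+\sqrt{2\mathcal E_\star}$. Let $\mathcal X$ be a $1/L$-net of the union of the balls $\{\|x-\mu_i\|\le\sqrt{s_i}L\}$, with $|\mathcal X|\le CL^{2M}$. By (F2), component $i$ leaves its ball with probability at most $e^{-\mathcal E_\star}$.

Fix $x_0\in\mathcal X$ and put

$$c_i=\log\frac1{\pi_i}+\frac{\|x_0-\mu_i\|^2}{2s_i},\qquad e_i=\mathcal E_0-c_i.$$

A point of the $i$-th ball whose nearest net point is $x_0$ lies within $1/L$ of $x_0$. Bounding the density shows that the set of such points has $\pi_iP_i$-mass at most $Ce^{-c_i}$.

Call $i$ *active* at $x_0$ if $e_i>0$. An inactive component contributes at most $Ce^{-\mathcal E_0}$ to the error at $x_0$. We will classify $\xi$ so that each active $i$ has error at most $C(1+\mathcal E_\star)e^{-e_i}$.

*Step 2: Separation of active components.* Define

$$\Psi_j(\lambda)=\min_{\rho\ge1}\Big\{(\rho-1)r_j+\frac n2\psi_\rho(\lambda)\Big\}.$$

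Evaluate (7) at $T=\mathcal N((x_0,0),\kappa I_p\oplus tI_n)$. The covariance of the $x$-coordinates contributes less than $M\kappa$ to either divergence. Hence, for active $i,j$ with different labels and every $t>0$,

$$\Psi_j(t/s_i)>e_i\quad\text{or}\quad\Psi_i(t/s_j)>e_j. \tag{19}$$

If $n=0$, then (19) cannot hold, so all active components share a label and we predict it. Assume now that $n\ge1$.

*Step 3: The tests.* For active $j$, define $t_j<s_j$ by $\frac n2\varphi(t_j/s_j)=e_j$, and put $\theta_j=e^{-2r_j/n}$. Draw $\lceil\sqrt{2\pi}(1+\mathcal E_\star)f_{y_j}\rceil$ independent uniform unit vectors in $\mathbb R^n$. Test $j$ *fires* if one of them satisfies

$$\langle\mathbf v,\xi\rangle>\sqrt{n(1-\theta_j)t_j}.$$

If $r_j=0$, we let the test always fire. Run the tests in decreasing order of $t_j$, and predict the label of the first one that fires.

Under component $i$, test $i$ fails to fire with probability at most $e^{-e_i}+e^{-\mathcal E_\star}\le2e^{-e_i}$. This follows from (F4) and from Lemma B.3 with $A=(1-\theta_i)I_n$.

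It remains to bound the probability that an earlier test $j$ with $y_j\ne y_i$ fires. Put $\lambda=t_j/s_i$ and $\theta=\theta_j$. Since $\Psi_i(t_j/s_j)=e_j$, (19) gives $\Psi_j(\lambda)>e_i$. This forces $\lambda>1$, because otherwise $t_i\le t_j\le s_i$ would give $\Psi_j(\lambda)\le e_i$. It also forces $r_j>0$.

For $\xi\sim\mathcal N(0,sI_n)$ with $s\le\theta t_j$, we have $n(1-\theta)t_j/s\ge2r_j$. A union bound and (F3) give

$$\mathbb P\{\text{test }j\text{ fires}\}\le4(1+\mathcal E_\star)\exp\Big(r_j-\frac{n(1-\theta)t_j}{2s}\Big). \tag{20}$$

There are two cases.

- **If $\theta\lambda\ge1$,** the choice $\rho=\theta\lambda$ shows that $e_i<\Psi_j(\lambda)\le\frac n2(1-\theta)\lambda-r_j$. Apply (20) with $s=s_i$.

- **If $\theta\lambda<1$,** the choice $\rho=1$ shows that $e_i<\frac n2\varphi(\lambda)$. By (F4), $P_i\{\|\xi\|^2>nt_j\}\le e^{-e_i}$. On the complementary ball, the density of $\mathcal N(0,s_iI_n)$ with respect to $\mathcal N(0,\theta t_jI_n)$ is at most $\exp\big(\frac n2\varphi(1/\theta)-\frac n2\varphi(\lambda)\big)$. Apply (20) with $s=\theta t_j$, for which its exponent equals $-\frac n2\varphi(1/\theta)$.

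In both cases, test $j$ fires under component $i$ with probability at most $5(1+\mathcal E_\star)e^{-e_i}$. Summing over components and net points, some realization of the vectors has total error at most $C|\mathcal X|(1+\mathcal E_\star)e^{-\mathcal E_0}$.

*Step 4: Realizing the rule as a GCR.* Let $\Lambda>1$. For each vector in the $l$-th test from the end of the list at $x_0$, create a center with the label of that test and the score

$$\Lambda^{M+1}\big(\langle x_0,x\rangle-\tfrac12\|x_0\|^2\big)+\Lambda^l\big(\langle\mathbf v,\xi\rangle-\text{threshold}\big).$$

For a test that always fires, replace the second bracket by 1. A net point without tests gets one center with the first term only, carrying the common label of its active components if there are any.

For almost every $z$ and all sufficiently large $\Lambda$, the winning center belongs to the nearest net point. If some test there fires, it belongs to the first such test. By dominated convergence, the infimum (2) obeys the bound of Step 3. Class $k$ uses at most $4M|\mathcal X|(1+\mathcal E_\star)f_k$ centers, which proves the theorem. □

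### C.4 Proof of the Corollaries

**Proof of Corollary 3.5.** We may restrict (12) to $s_{1i}\le t_i\le s_{2i}$. Then $\psi_{\rho_1}(t_i/s_{2i})$ does not depend on $\rho_1$. Thus $\rho_1=1$ is optimal, and $R_1$ drops out. □

**Proof of Corollary 3.6.** For the upper bound, take $t_i=\max\{s_{1i},s_{2i}\}$ and $\rho_k=\Lambda_k$ in (12).

For the lower bound, take a normalized optimum and suppose $\Lambda_k>1$. Since $G_1+G_2\le2\mathcal E$, some coordinate with $s_{ki}/s_{k'i}=\Lambda_k$ satisfies

$$\varphi(t_i/s_{ki})+\psi_{\rho_k}(t_i/s_{k'i})\le4\mathcal E/n.$$

By (F5), $t_i/s_{ki}\ge1-\sqrt{8\mathcal E/n}$ and $t_i/s_{k'i}\le\rho_k+\sqrt{8\kappa\mathcal E/n}$. Hence $\rho_k\ge\Lambda_k-C_\kappa\sqrt{\mathcal E/n}$, which also holds when $\Lambda_k=1$. Substitute this in (12) and drop the nonnegative sums. □

**Proof of Corollary 3.7.** Program (4) is (12) with $\rho_1=\rho_2=1$. By strict convexity its minimizer $T^*$ is unique, and by C.1 it is diagonal. Since $P_1\ne P_2$ and the weights are equal, $\mathcal E_\infty>\log(1/\pi_k)$ for both $k$. Hence both multipliers $a_k$ are positive, and $G_1=G_2=\mathcal E_\infty$ at $(T^*,1,1)$. By (11), $\partial_{\rho_k}G_{k'}=R_k-R_k^*$ at this point.

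If both derivatives are nonnegative, then $(T^*,1,1)$ minimizes the convex function $a_1G_1+a_2G_2$, and $\mathcal E=\mathcal E_\infty$.

If $R_k<R_k^*$, a small increase of $\rho_k$ lowers $G_{k'}$. A sufficiently small move of $(m,t)$ toward the parameters of $P_k$ then lowers $G_k$ and keeps $G_{k'}<\mathcal E_\infty$. Thus $\mathcal E<\mathcal E_\infty$. □

**Proof of Corollary 3.9.** For necessity, apply Proposition 3.1 to classes $k-1$ and $k$ with $\rho=s_k/s_{k-1}$. For small $\epsilon$, it gives

$$\epsilon/\pi_{k-1}\ge f_k^{1-\rho}(1-\epsilon/\pi_k)^\rho,$$

so $f_k\ge\epsilon^{-\gamma_k+o(1)}$.

For sufficiency, fix $\delta>0$ and take $f_k=\lceil\epsilon^{-(1+\delta)\gamma_k}\rceil$. For $k<l$, Corollary 3.6 with $n=d$ gives

$$\mathcal E_{kl}=(s_l/s_k-1)\log f_l+o(\log(1/\epsilon)).$$

Hence $\mathcal E_\star=(1+\delta+o(1))\log(1/\epsilon)$, and $B=\epsilon^{-o(1)}$ in Theorem 3.8. For small $\epsilon$, the budget $(Bf_k)$ gives error below $\epsilon$. Let $\delta\to0$ slowly. □

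## D Impact and Limitations

**Impact.** Theorem 3.3 gives a benchmark for every multi-center classifier on Gaussian features, whatever loss is used to train it. It also replaces a search over frames and numbers of centers by a convex program in the class means and covariances.

**Limitations.**

1. The feature distributions are taken as known. We do not analyze estimation or training, and we do not prove that minor classes are more dispersed in trained networks.

2. The theorems determine the exponent. They do not give the exact error when $\mathcal E$ is bounded, and the constant $C_\kappa$ is not optimized.

3. For three or more components with non-proportional covariances, we prove only the lower bound on the error. The exact exponent in that case is left open.

4. Apart from Proposition 3.1, the results concern Gaussian components.
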